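# The Round Complexity of Collaborating With Dishonest Strangers

Claude

*Autonomous unpublished manuscript*

## Abstract

Among $n$ players, at least $\alpha n$ are honest and share one unknown vector of grades for $m$ objects. The others may lie. In a round, every player probes a batch of objects and posts the grades on a billboard, and in the end each honest player must know the whole vector. Known algorithms with nearly optimal probe cost use a number of rounds that grows with $n$.

We show that for every fixed $\alpha$, if the liars are chosen in advance and public random bits are available, then $\lfloor 1/\alpha\rfloor$ rounds suffice, with $O(1+\frac mn\log n)$ probes per player. For $m=n$ this number is exact: with one round fewer, $n^{\Omega(1)}$ probes are necessary.

We also consider an adversary who bribes players between rounds, again for $m=n$ and fixed $\alpha$. Polylogarithmic cost then takes $\Theta(\log\log n)$ rounds if $\alpha<1/2$ and every round has fresh public random bits. It takes $\Theta(\log n/\log\log n)$ rounds if $\alpha<1$ and there are no public random bits.

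## 1 Introduction

People who rely on a recommendation system pay in two ways. They try some products themselves, and they wait for others to try products and report. The waiting can be the greater burden. A reader can order twenty books at once, but if his next order depends on everybody's reviews, then the whole population must finish before he can continue. It is therefore natural to ask how often the users must stop and hear from each other.

We study this question in the model of Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [5]. There are $n$ players and $m$ objects, and a player discovers his grade for an object by paying for a *probe*. A set of at least $\alpha n$ players, called a *type*, have identical grades, but they cannot recognize each other. They share a billboard with strangers whose reports may be useless or malicious. The parallel algorithm of [5] lets the members of the type learn all their grades with $O(\lceil m/n\rceil\log n/\alpha)$ probes each. It merges partial answers along a binary tree, so for $m=n$ and fixed $\alpha$ the players synchronize $\Theta(\log n)$ times.

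**Rounds.** In this paper a *round* is one such synchronization: each player probes a whole batch of objects, and then the results are published. (In [5] the word refers to a single probe.) Dependence on synchrony is the first open problem listed in [5]. Rounds have also been studied for the closely related Download problem. There, Augustine et al. [3] use two rounds at an additional cost of about $\sqrt m$ probes, or logarithmically many rounds at nearly optimal cost. These results suggest that $r$ rounds should cost about $m^{1/r}$ probes. We show that when the liars are fixed in advance, the polynomial cost disappears altogether at $r=\lfloor1/\alpha\rfloor$.

### 1.1 Lower bounds

Two simple bounds tell us what cost to aim for, however many rounds are used. The first, from [5], is $\Omega(\min\{m,1/\alpha\})$ probes per player.

For the second, let $1/n\le\alpha\le1/2$, and consider an algorithm with $Q$ probes per player and error probability $\delta\le 1/10$. Run it with all grades equal to 0, and choose a random object $i$. With probability at least $1/2-\delta$, everyone outputs the zero vector and at most $k=2nQ/m$ players probe $i$. If $k\le n/4$, a random set of $\lceil\alpha n\rceil$ players avoids these players with probability $e^{-O(\alpha k)}$. In that case, changing this set's grade for $i$ leaves the execution unchanged and makes its output wrong. Hence $Q=\Omega(\min\{m,\frac{m}{\alpha n}\log\frac1\delta\})$.

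For error $1/n$, the target is therefore $O(\frac{m\log n}{\alpha n}+\frac1\alpha)$ probes.

### 1.2 Our results

Our main result concerns a *static* adversary, who chooses the dishonest players before the algorithm draws its public random bits.

- For every fixed $\alpha$, Algorithm $\mathcal R$ uses $\lfloor1/\alpha\rfloor$ rounds and $O(1+\frac mn\log n)$ probes per player. For arbitrary $\alpha$, it meets the target above in $\lceil2/\alpha\rceil$ rounds (Theorem 3.6).
- For $m=n$ and fixed $\alpha$, every algorithm with $r<L=\lfloor1/\alpha\rfloor$ rounds and error at most $1/10$ needs $\Omega(n^{1/r-1/L})$ probes (Theorem 4.3).

For example, let $m=n$ and $\alpha=0.3$. Three rounds suffice with $O(\log n)$ probes, whereas two rounds require $\Omega(n^{1/6})$.

Algorithm $\mathcal R$ divides the players into committees that stay together throughout the execution. Two objections to committees are raised in [5]: they are unfair, and they can be bribed. The first does not apply here, since all our committees do about the same work. The second does, and we determine its price in rounds. The table gives the number of rounds needed for polylogarithmic cost, with $m=n$ and $\alpha$ fixed.

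| The strangers | Public random bits | Rounds |
|---|---|---|
| lie, and are chosen in advance | at the start | exactly $\lfloor1/\alpha\rfloor$ |
| lie, and are bribed between rounds ($\alpha<1/2$) | fresh in each round | $\Theta(\log\log n)$ |
| lie, and are bribed between rounds ($\alpha<1$) | none | $\Theta(\log n/\log\log n)$ |
| truthfully report arbitrary tastes | available | $O(1/\sqrt\alpha)$ |

The last row is only an upper bound. It shows that for small $\alpha$, liars are strictly harder to handle than players of different taste.

**Paper organization.** Section 2 defines the model. Sections 3 and 4 contain the algorithm and the matching lower bound. Section 5 treats bribery, and Section 6 treats truthful strangers. Earlier work is discussed in Section 7, and open problems in Section 8.

## 2 Model

The objects are $1,\dots,m$. An adversary chooses a vector $v\in\{0,1\}^m$ and a set $T$ of at least $\alpha n$ *honest* players. An honest player who probes object $i$ obtains $v_i$. The adversary controls all other players, which covers in particular players of other tastes. The parameters $n,m,\alpha$ are known.

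A *round* has three steps.

1. A fresh public random string, the *lottery*, appears on the billboard.
2. Each player chooses a batch of objects, using the billboard and fresh private coins, and probes them.
3. Each player posts his coins and his grades. All posts appear at the end of the round, and everyone sees the same posts.

The adversary knows all past coins, so this form of post loses no generality: any other message could be computed from it. A player never needs to probe an object twice. After the last round, each player computes an output vector from the billboard.

A *static* adversary fixes $v$ and $T$ before the execution. A *bribing* adversary may also remove players from $T$ before any round, ahead of that round's lottery, provided that $|T|\ge\alpha n$ remains true. Our algorithms work even if dishonest players see the honest posts of a round before writing their own. Our lower bounds do not use this ability.

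An algorithm has *cost* $Q$ if it never instructs a player to probe more than $Q$ objects in total. It has *error* $\delta$ if, against every adversary, with probability at least $1-\delta$ all players in the final set $T$ output $v$.

Some of our randomized attacks may violate the condition $|T|\ge\alpha n$. An attack can be abandoned just before it does so. Hence the probability that an attack respects the condition and the algorithm fails is still at most $\delta$.

We use the following bound of Hoeffding [13]. If $X$ is hypergeometric or a sum of independent indicators, and $\mathbf E X\ge\mu$, then $\mathbf P[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.

## 3 Relay Algorithm

Throughout this section the adversary is static, and $L\ge1$ is an integer with $\alpha>1/(L+1)$. The smallest such integer is $\lfloor1/\alpha\rfloor$. Put
$$d=L-1,\qquad \gamma=1-\frac1{\alpha(L+1)},\qquad s=\left\lceil\frac{2\ln(n/\delta)}{\alpha\gamma^2}\right\rceil,\qquad N=\max\{1,\lfloor n/s\rfloor\}.$$

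### 3.1 Description of Algorithm $\mathcal R$

A *committee* is a set $C$ of players. It is *good* if $|C\cap T|>|C|/(L+1)$. A *record* of $C$ is an increasing sequence of objects $i_1<\dots<i_p$, together with the grades that the members report for them. Missing reports count as 0.

A string $y$ of length $k\le p$ is *popular* if more than $|C|/(L+1)$ members report $y$ on $i_1,\dots,i_k$. Object $i_k$ *splits* the record if some string of length $k-1$ has two popular extensions of length $k$. Otherwise the record *settles* $i_k$. Appending later objects does not change which case holds.

When a good committee settles an object, its grade may still be unknown, but it becomes a known function of the grades of earlier objects. The aim is to settle almost all objects.

Consider $L=2$. In the first round each committee probes its own interval of objects. Since there is room for only two popular factions, at most one object splits its record. Nevertheless, up to $N$ objects remain in dispute. In the second round, each divided committee probes the *next* disputed object. That committee cannot split again, so it settles the object. Meanwhile everyone probes the first disputed object, and all other grades follow from left to right.

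For larger $L$ we repeat this step. An object stays in dispute only if it splits a committee that has already split in every earlier round. Figure 1 uses tokens to keep track of which committee goes where.

---

**Algorithm $\mathcal R$**

*Round 1.*

1. Use the lottery to partition the players uniformly at random into committees $C_1,\dots,C_N$ of nearly equal sizes. Partition the objects into $N$ intervals of at most $\lceil m/N\rceil$ objects each.
2. Committee $C_c$ probes interval $c$. This starts its *main record*.
3. Each committee places a token on every object that splits its main record. The *queue* is the increasing list of objects that carry tokens. The *pool* is empty.

*Round $t=2,\dots,L$.* Let the queue be $a_1<\dots<a_M$. Its *front* consists of its first $\min\{d,M\}$ objects.

4. Move the token on $a_x$ to $a_{x+d}$, for all $x$ simultaneously. Discard it if $x+d>M$. Transfer the front from the queue to the pool.
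5. Each committee probes the objects now under its tokens and appends them to its main record. Objects that this record settles leave the queue, and their tokens are discarded.
6. In parallel with Step 5:
   - (a) If $t<L$ and the front was nonempty, $C_{t-1}$ probes the pool, in a separate record. Objects that this record settles leave the pool.
   - (b) If $t=L$, every player probes the pool.

*Output.* Each player computes his vector as in Lemma 3.2.

*Figure 1: Algorithm $\mathcal R$. The queue, the pool and the tokens are functions of the billboard.*

---

### 3.2 Analysis of Algorithm $\mathcal R$

**Lemma 3.1** *At most $L-1$ objects split any record.*

**Proof:** The popular strings are closed under taking prefixes, so they form a rooted tree. Different leaves are reported by disjoint sets of members, each of size more than $|C|/(L+1)$. The tree thus has at most $L$ leaves, and at most $L-1$ nodes with more than one child. Each splitting object gives such a node at a different depth. ∎

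**Lemma 3.2** *Suppose that every object is either probed by an honest player $j$ or settled by a record of a good committee. Then $j$ can compute $v$.*

**Proof:** The player treats the objects in increasing order. Suppose he reaches an object he has not probed, settled as entry $i_k$ of a record. He already knows $y=(v_{i_1},\dots,v_{i_{k-1}})$. The honest members of the committee report $y$ followed by $v_{i_k}$, so this extension of $y$ is popular. It is the only popular one, since $i_k$ does not split the record. ∎

Next we check that Step 5 keeps the main records increasing.

**Lemma 3.3** *After every round, all main records are increasing, and each queue object carries exactly one token and splits the main record of that token's owner. Moreover, the tokens of a committee, if it has any, are consecutive in the queue, and every queue object after them exceeds all objects in its main record.*

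**Proof:** After round 1 this holds because the committees probe disjoint intervals.

Assume it holds before some round, and let a committee have its tokens on $a_x,\dots,a_y$. By Lemma 3.1 there are at most $d$ of them, so $x+d>y$. The tokens therefore move to objects after $a_y$. These exceed all objects in the main record, which remains increasing.

After the move, each object outside the front carries exactly one token. It stays in the queue only if it splits the owner's record. The moved tokens of a committee occupy a consecutive stretch of the old queue, and the new queue is a subsequence of the old one. So the surviving tokens are consecutive. Any queue object after them lies beyond the entire stretch, and hence beyond the main record. ∎

**Lemma 3.4** *At the end, every object has been settled or has been probed by everyone. The cost is at most $\lceil m/N\rceil+5(L-1)$.*

**Proof:** Let $p_t$ be the number of tokens that a given committee has after round $t$. Each of them lies on a splitting object that entered its main record in round $t$. By Lemma 3.1,
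$$p_1+p_2+\dots+p_L\le L-1. \tag{1}$$
No tokens are created after round 1, so $p_t$ is nonincreasing, and (1) forces $p_L=0$. Thus the final queue is empty. An object that is never settled must therefore have entered the pool and stayed there, and then everyone probes it in Step 6b.

The committee named in Step 6a exists. Indeed, the queue starts with at most $Nd$ objects. If it is nonempty at the start of round $t$, it has lost at least $(t-2)d$ objects, so $t-1\le N$.

By Lemma 3.1, at most $d$ objects remain in the pool after Step 6a. The pool therefore never holds more than $2d$ objects. A player makes at most $\lceil m/N\rceil$ probes in Step 2, and by (1) at most $d$ probes in all executions of Step 5 together. He executes each of Steps 6a and 6b at most once, for at most $4d$ further probes. ∎

**Lemma 3.5** *With probability at least $1-\delta$, all committees are good.*

**Proof:** If $N=1$ this is certain. Otherwise each committee $C$ is a uniformly random set of at least $s$ players. Since $(1-\gamma)\alpha=1/(L+1)$, it fails to be good with probability at most $e^{-\gamma^2\alpha s/2}\le\delta/n$. ∎

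Lemmas 3.2, 3.4 and 3.5, together with $N\ge n/(2s)$, give our main upper bound.

**Theorem 3.6** *Let $\alpha>1/(L+1)$. Against a static adversary, Algorithm $\mathcal R$ has $L$ rounds, error $\delta$, and cost*
$$O\!\left(\frac{m\log(n/\delta)}{\gamma^2\alpha n}+L\right).$$
*In particular, for error $1/n$:*

- *$\lfloor1/\alpha\rfloor$ rounds suffice with cost $O(1+\frac mn\log n)$, where the constant depends on $\alpha$;*
- *$\lceil2/\alpha\rceil$ rounds suffice with cost $O(\frac{m\log n}{\alpha n}+\frac1\alpha)$, where the constant is absolute.*

### 3.3 Notes

**Private coins.** The lottery serves only to form the committees. One extra round without probes can replace it, by the light-bin idea of Feige [8]. Each player announces a random one of $N'=\lfloor n/(4s)\rfloor$ bins. (If $N'=0$, use a single committee.) With probability at least $1-\delta$, every bin receives more than $(1-\gamma/2)\alpha n/N'$ honest players. Then every bin of size at most $\frac{1-\gamma/2}{1-\gamma}\cdot\frac n{N'}$ is good. By counting, at least $\gamma N'/2$ bins are this small, and we use them as the committees. The cost bound changes only in that $\gamma^2$ becomes $\gamma^3$.

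**Other types and grades.** The probes that a player is assigned depend only on the billboard. One execution thus serves all types of popularity $\alpha$, each with error $\delta$. The proofs apply unchanged to grades from any set.

## 4 Matching Lower Bound

We now show that $\lfloor1/\alpha\rfloor$ cannot be reduced. Let $L=\lfloor1/\alpha\rfloor\ge2$, and fix an algorithm with $r$ rounds and cost $Q\ge1$.

### 4.1 Description of the attack

The honest players like at most one object. The adversary maintains a shrinking set of decoys, any of which could be that object.

Fix sizes $m\ge m_0\ge m_1\ge\dots\ge m_r\ge1$, and write $\rho_t=m_t/m_{t-1}$. Let $F_0=\{1,\dots,m_0\}$, and let $F_t$ be a uniformly random subset of $F_{t-1}$ of size $m_t$. A probe in round $t$ is a *hit* if its object is in $F_t$. Number the hits of each player $1,2,\dots$, first by round and then by object.

Give each player $j$ an independent uniform *label* $\ell_j\in\{0,\dots,L-1\}$, and let $T$ consist of the players with label 0. Write $F_r=\{i_1<\dots<i_{m_r}\}$. We define worlds $0,1,\dots,m_r$. In each of them, all players run the algorithm using the following grades.

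- *World 0.* Player $j$ reports 1 on his hit number $\ell_j$, and 0 on all other probes. In particular, players with label 0 always report 0.
- *World $w\ge1$.* The rule is the same, except that on object $i_w$ a player reports 1 exactly when his label is 0.

In world $w$, the players of $T$ truthfully report a vector $v^w$. Here $v^0$ is the zero vector, and $v^w$ is the indicator of $i_w$ for $w\ge1$. Each world is thus a static attack.

Section 5 uses a *retiring* variant. In it, a player who has a hit is silent in all later rounds, and is bribed for this purpose if he is honest. The next two lemmas hold for both variants.

### 4.2 Analysis of the attack

A sample point consists of the sets $F_t$, the labels, and all coins and lotteries. Let $G$ be any event on which the execution in world 0 satisfies:

- (G1) every probe of an object of $F_r$ has hit number at most $L-1$;
- (G2) some player with label 0 has no hit.

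Let $S_w$ be the event that, in world $w$, all players with label 0 and no hit output $v^w$.

**Lemma 4.1** *For every $w$ there is an injective, probability-preserving map $\Phi_w$ on $G$ such that world $w$ at $\Phi_w(\omega)$ has the same billboard as world 0 at $\omega$. The map changes only the labels of players who have hits. Consequently,*
$$\min_w\mathbf P[S_w]\le\frac1{m_r+1}+\mathbf P[\bar G].$$

**Proof:** Let $\Phi_0$ be the identity. For $w\ge1$ and $\omega\in G$, run world 0. Every probe of $i_w$ is a hit. If a player probes $i_w$ as his hit number $a$, apply to his label the transposition $\pi$ that exchanges $0$ and $a$. By (G1), $a$ is a legal label. Leave everything else unchanged.

We show by induction on the rounds that the billboards agree. If they agree so far, then the same players are silent, and the batches and hit numbers agree. Consider a player as above, with original label $\ell$. On $i_w$ he reports 1 in world $w$ iff $\pi(\ell)=0$, that is, iff $\ell=a$. On any other hit, with number $a'$, he reports 1 iff $\pi(\ell)=a'$, that is, iff $\ell=a'$. These are his reports in world 0. All remaining reports agree trivially.

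From $\Phi_w(\omega)$ we can run world $w$, read off the transpositions, and recover $\omega$. So $\Phi_w$ is injective. It preserves probability because the labels are uniform and independent of everything else.

For $\omega\in G$, the player given by (G2) has label 0, no hit, and the same output in all the corresponding executions. The vectors $v^w$ are distinct, so $\Phi_w(\omega)\in S_w$ for at most one $w$. Hence
$$1\ge\sum_w\mathbf P[\Phi_w(G)\cap S_w]\ge\sum_w\big(\mathbf P[S_w]-\mathbf P[\bar G]\big).\qquad∎$$

**Lemma 4.2** *Suppose $\rho_t\le\rho$ for all $t$. For any fixed labels, coins and lotteries, a given player has at least $a$ hits in world 0 with probability at most $(Q\rho)^a$.*

**Proof:** In world 0, the batches of round $t$ are determined by $F_1,\dots,F_{t-1}$. Given these sets, any $b$ specified objects all lie in $F_t$ with probability at most $\rho_t^b$.

Number the player's probes in order, and fix $a$ of the numbers $1,\dots,Q$. Let $Y_t$ be the product of $\rho^{-1}\mathbf 1[\text{hit}]$ over the chosen probes made up to round $t$. By the preceding paragraph $Y_t$ is a supermartingale, and $Y_0=1$. So all $a$ probes are made and are hits with probability at most $\rho^a$. There are at most $Q^a$ choices of numbers. ∎

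**Theorem 4.3** *Let $L=\lfloor1/\alpha\rfloor\ge2$ and $n\ge4L$. Every $r$-round algorithm with error at most $1/10$ against a static adversary has cost*
$$Q\ge\frac{\lfloor(m/15)^{1/r}\rfloor}{30\,n^{1/L}}.$$
*In particular, for $m=n$, fixed $\alpha$ and $r<L$, the cost is $\Omega(n^{1/r-1/L})=n^{\Omega(1)}$.*

**Proof:** Let $k=\lfloor(m/15)^{1/r}\rfloor$, and suppose that $Q/k<n^{-1/L}/30$. (For $k=0$ there is nothing to prove.) Take $m_t=15k^{r-t}$, and let $G$ be the event that (G1) and (G2) hold.

If (G1) fails, some player has $L$ hits. If (G2) fails, then either nobody has label 0 or the first player with label 0 has a hit. By Lemma 4.2,
$$\mathbf P[\bar G]\le n(Q/k)^L+e^{-n/L}+Q/k\le\tfrac1{900}+e^{-4}+\tfrac1{30}<0.06 .$$
Lemma 4.1 now gives a world with $\mathbf P[S_w]<1/16+0.06<0.13$.

On the other hand, a binomial variable with mean greater than 1 is at least its mean with probability more than $1/4$ [11]. So $|T|\ge n/L\ge\alpha n$ with probability more than $1/4$. Hence $\mathbf P[S_w]>1/4-1/10=0.15$ in every world, a contradiction. ∎

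## 5 Bribery

Algorithm $\mathcal R$ relies on a committee keeping its honest members after it has split. In this section the adversary can remove them, and a constant number of rounds no longer suffices.

### 5.1 With a lottery

Fix $\alpha$ with $L=\lfloor1/\alpha\rfloor\ge2$, and let $m=n$. Constants in this subsection may depend on $\alpha$. Define
$$\beta=\frac L{L-1},\qquad e_1=1,\qquad e_{t+1}=\beta e_t+1,$$
so that $e_r=(L-1)(\beta^r-1)$. Given a number $q\ge1$, we write $x_t=nq^{1-e_{t+1}}$. Thus $x_0=n$, and $x_t=nq^{-\beta e_t}$ for $t\ge1$.

**Lemma 5.1** *For $1\le r\le n$ there is an $r$-round algorithm with cost $O(r\,n^{1/e_r}\log n)$ and error $1/n$ against a bribing adversary.*

**Proof:** Let $q=n^{1/e_r}$ and $b=\lceil2Lq\rceil$. In each round, the lottery forms $\Theta(n/\log n)$ new committees. By Lemma 3.5 with $\delta=n^{-2}$, with probability at least $1-1/n$ all of them are good during their own round. Each record will be completed within one round, so later bribes do not affect it.

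We maintain that at most $2Lx_{t-1}$ objects are unsettled before round $t$. In round $t<r$, let $g=\lceil q^{e_t/(L-1)}\rceil$. Divide the unsettled objects into chunks of $b$ objects, and the chunks into groups of $g$ chunks, where the last chunk and group may be smaller. The number of groups is at most
$$\left\lceil\frac{2Lx_{t-1}}{bg}\right\rceil\le\lceil x_t\rceil\le2x_t .$$
For every $L$-tuple of chunks from one group, with repetition allowed, one committee probes their union and makes a record of it. There are at most $2x_tg^L\le2^{L+1}n$ records, each with at most $Lb$ objects. Shared evenly among the committees, they cost $O(q\log n)$ probes per player.

Any $L$ objects of a group appear together in some record. By Lemma 3.1, that record settles one of them. So fewer than $L$ objects per group remain unsettled, which restores the invariant.

In round $r$, everyone probes the at most $2Lx_{r-1}=2Lq$ unsettled objects, and Lemma 3.2 applies. ∎

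**Lemma 5.2** *If $1/\alpha$ is not an integer, every $r$-round algorithm with error at most $1/10$ against a bribing adversary has cost $\Omega(n^{1/e_r}/r)$.*

**Proof:** Let $n$ be large, and let $q=crQ$ for a large integer constant $c$. Suppose that $q^{e_r}\le n$. Use the retiring attack with $m_t=\lfloor x_t\rfloor$ for $t<r$, and $m_r=1$. For $t<r$ we have $x_t\ge q$ and $m_t\ge x_t/2$. It follows that $\rho_t\le2/q$ for all $t\le r$.

In this variant, all hits of a player occur in one round. So (G1) fails only if, in some round $t<r$, one batch contains $L$ objects of $F_t$ including $i_1$. A given set of $L$ objects lies in $F_t$ with probability at most $\rho_t^L$, and it then contains $i_1$ with probability $L/m_t$. The probability of failure in round $t$ is therefore at most
$$n\binom QL\rho_t^L\frac L{m_t}\le nQ^L\frac{m_t^{L-1}}{m_{t-1}^L}\le(2Q)^L\,\frac{n\,x_t^{L-1}}{x_{t-1}^L}=\left(\frac{2Q}q\right)^L .$$
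The sum over all rounds is at most $2/c$.

Let $G$ be the event that (G1) holds and at least $\alpha n$ players have label 0 and no hit. The fraction of players with label 0 converges in probability to $1/L>\alpha$. By Lemma 4.2, the expected fraction with a hit is at most $2/c$. For large $c$ and $n$, Markov's inequality thus gives $\mathbf P[G]\ge0.9$.

On $\Phi_w(G)$, the attack in world $w$ leaves at least $\alpha n$ honest players. So $\mathbf P[S_w]\ge0.9-0.1=0.8$ for both worlds. But Lemma 4.1 gives a world with $\mathbf P[S_w]\le0.6$. Hence $(crQ)^{e_r}>n$. ∎

**Theorem 5.3** *Let $m=n$ and fix $\alpha<1/2$. Against a bribing adversary, with a lottery, the number of rounds needed for polylogarithmic cost and error $1/10$ is $\Theta(\log\log n)$. If $1/\alpha$ is not an integer, it is $(1+o(1))\log\log n/\log\beta$, and for each fixed $r$ the optimal cost of $r$ rounds is $n^{1/e_r}$ up to a factor $O(\log n)$.*

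**Proof:** With $r=\lceil\log_\beta\log n\rceil+1$ we have $e_r\ge\log n$, so Lemma 5.1 gives cost $O(\log n\log\log n)$. By Lemma 5.2, polylogarithmic cost with $r\le\log n$ requires $e_r=\Omega(\log n/\log\log n)$. The two lemmas thus give all the claims when $1/\alpha$ is not an integer. If it is an integer, apply Lemma 5.2 to a slightly larger $\alpha'<1/2$, for which the same algorithm also works. ∎

### 5.2 Without a lottery

We now remove the first step of every round. The upper bound is the sifting method of [5, 3] with larger groups.

**Lemma 5.4** *For $m=n$, any $\alpha$ and $1\le r\le n$, there is an $r$-round algorithm without a lottery that has cost $O(r\,n^{1/r}\alpha^{-2}\log n)$ and error $1/n$ against a bribing adversary.*

**Proof:** Let $b=\lceil4n^{1/r}/\alpha\rceil$ and $h=\lceil24\ln n/\alpha\rceil$. If at most $b$ objects remain, everyone probes them. Otherwise divide the $M$ remaining objects into $g=\lceil M/b\rceil\le2M/b$ groups of at most $b$ objects. Each player draws $h$ groups independently, probes them, and casts one vote per draw for the string he found.

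Call a string for a group *frequent* if it gets at least $\alpha nh/(2g)$ votes. Since $g\le n$, the true string of a group is frequent except with probability $n^{-3}$. There are at most $nh$ votes, and hence at most $2g/\alpha$ frequent strings in total.

Keep only the objects at which the prefix tree of their group's frequent strings branches. As in Lemma 3.2, the other grades follow from earlier ones. At most $2g/\alpha\le Mn^{-1/r}$ objects are kept, so at most $b$ remain for round $r$. ∎

**Lemma 5.5** *Let $\alpha<1$. Without a lottery, every $r$-round algorithm with error at most $1/10$ against a bribing adversary has cost $Q\ge(1-\alpha)\lfloor m^{1/r}\rfloor/(10r)$.*

**Proof:** Let $k=\lfloor m^{1/r}\rfloor$, and draw the sets $F_t$ of Section 4 with $m_t=k^{r-t}$. We define one distribution of billboards and show that the adversary can produce it under both $v^0$ and $v^1$.

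A player is *active* until the end of the first round in which he has a hit, and is silent afterwards. Consider an active player in round $t$, given the billboard so far and $F_t$. Let $\mu(c)$ be the probability that his coins are $c$, let $h(c)$ be the resulting number of hits, and let $\lambda=\sum_c\mu(c)h(c)$. For each $c$, consider the $1+h(c)$ posts that report either no 1 at all, or a single 1 on a hit. Give each of them probability $\mu(c)/(1+\lambda)$. This defines a distribution $\nu$. Active players post independently, each according to his own $\nu$.

In this process, the billboard before round $t$ is independent of $F_t$ given $F_1,\dots,F_{t-1}$. A batch has at most $Q$ objects, so $\mathbf E\lambda\le Q/k$ for each player and round.

Let $H_w$ be the distribution of the player's honest post when the true vector is $v^w$. Since $i_1\in F_t$, every such post is among those listed above. Therefore
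$$\nu=\tfrac1{1+\lambda}H_w+\tfrac\lambda{1+\lambda}R_w$$
for some distribution $R_w$.

Under $v^w$, the adversary starts with all players honest. Before each round it bribes and silences the inactive players. For each active player it tosses a coin with heads probability $\lambda/(1+\lambda)$, which it can compute because there is no lottery. On heads, it bribes him if necessary and posts according to $R_w$. On tails, he posts according to $H_w$, whether or not he was bribed earlier. The joint distribution of the billboard and the sets $F_t$ is the same for $w=0$ and $w=1$.

A player is bribed only if in some round he gets heads, or gets tails and has a hit. Each has conditional probability at most $\lambda$. So he is bribed with probability at most $p=2rQ/k$. By Markov's inequality, more than $(1-\alpha)n$ players are bribed with probability at most $p/(1-\alpha)$.

It follows that, for each $w$, the output that the billboard prescribes for player 1 equals $v^w$ with probability at least $0.9-2p/(1-\alpha)$. These two events are disjoint, so $p\ge(1-\alpha)/5$. ∎

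The two lemmas give the third row of the table.

**Theorem 5.6** *Let $m=n$ and fix $\alpha<1$. Against a bribing adversary, without a lottery, the number of rounds needed for polylogarithmic cost and error $1/10$ is $\Theta(\log n/\log\log n)$.*

### 5.3 Notes

**Small types.** Our bounds also determine the order of the static round complexity when $\alpha$ depends on $n$. Let $m=n$ be large and $(\log n/\alpha)^3\le Q\le n$. The number of rounds needed for cost $Q$ and error $1/10$ is
$$\Theta\big(\min\{1/\alpha,\ \log n/\log Q\}\big).$$
For the upper bound, use Theorem 3.6, or Lemma 5.4 with $r=\lceil4\log n/\log Q\rceil$. The lower bound is trivial for $\alpha>1/2$. Otherwise Theorem 4.3 gives $1/r\le1/L+\log(465Q)/\log n$.

## 6 Truthful Strangers

The closing discussion of [5] treats dishonesty as a kind of taste. In terms of rounds, the two differ. Assume in this section, as in the formal model of [5], that every player has an arbitrary fixed vector and follows the algorithm. Let $m=n$, fix $\alpha$, and put $d=\lceil\alpha^{-1/2}\rceil$.

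To *test* an object $i$ against a sequence $S$ of objects, the lottery draws $\lceil c\alpha^{-2}\ln n\rceil$ independent players, for a large constant $c$. They probe $S$ and $i$. The test is *positive* if, for some string $y$, each of $y0$ and $y1$ is reported by at least an $\alpha/2$ fraction of the sample. Different tests use independent samples.

The algorithm keeps a sequence $S$, initially empty, and a set $F$, initially containing all objects. It runs at most $6d+1$ phases of two rounds each, and stops when $F$ is empty.

1. Draw $n$ independent uniform tuples $(i_1,\dots,i_d)\in F^d$. For each tuple and each $k\le d$, test $i_k$ against $S,i_1,\dots,i_{k-1}$. Let $Z_k$ count the tuples whose first $k$ tests are positive, so that $Z_0=n$.
2. Take the largest $k\le d$ with $Z_k\ge n^{1-k/d}$. Choose one of these $Z_k$ tuples uniformly, and append its first $k$ objects to $S$. Everyone probes $S$. Test each object of $F$ against $S$, and keep in $F$ only those that test positive.

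**Theorem 6.1** *For $m=n$, fixed $\alpha$ and truthful players, with probability $1-n^{-\Omega(1)}$ every type of popularity $\alpha$ learns its vector within $12\lceil\alpha^{-1/2}\rceil+2$ rounds, at cost $O(\log n)$. The hidden constants depend on $\alpha$.*

**Proof:** Abort if $|S|$ exceeds $4/\alpha$. There are then $O(n)$ tests, each on $O(1)$ objects. By Hoeffding's and Chernoff's bounds, with probability $1-O(1/n)$ all sample frequencies are within $\alpha/4$ of the population frequencies, and each player is drawn $O(\log n)$ times. Abort also if the latter bound fails. This gives the cost.

Suppose the samples are accurate. If $i$ tests negative against $S$, then a member of a type of popularity $\alpha$ deduces his grade for $i$ from his grades on $S$, as in Lemma 3.2. It remains to show that $F$ becomes empty.

Each entry of $S$ tested positive against the entries before it. So the tree of strings with population frequency at least $\alpha/4$ branches at every entry. This tree has at most $4/\alpha$ leaves, which gives $|S|<4/\alpha\le4d^2$. Hence fewer than $4d$ phases have $k=d$.

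Now consider any phase and any fixed $k<d$. For a tuple $x$ counted by $Z_k$, let $p_x$ be the probability that a uniform object of $F$ tests positive against $S$ followed by the first $k$ objects of $x$. Given the first $k$ objects and tests of all tuples, $Z_{k+1}$ is a sum of independent indicators with means $p_x$. So $\sum_xp_x\le2Z_{k+1}+8\ln n$, except with probability $1/n$. Take a union bound over $k$.

If the phase chooses $k<d$, then $Z_k\ge n^{1/d}$ and $Z_{k+1}<n^{-1/d}Z_k$. The average of the $p_x$ is then $O(n^{-1/d}\log n)$, and this average is the expected fraction of $F$ that is kept. By Markov's inequality, $F$ shrinks by a factor of $n^{1/(2d)}$, except with probability $O(n^{-1/(2d)}\log n)$. After $2d+1$ such phases it is empty. ∎

## 7 Related work

The problem comes from Awerbuch et al. [5], and so do two tools used here: discarding unpopular strings, and separating $L$ candidates with $L-1$ probes. Their sequential algorithm charges disagreements to disqualified players. Inequality (1) is an accounting of the same kind, carried out inside each committee. The new ingredient is the relay, which makes every remaining dispute consume the budget of a committee that has paid in all earlier rounds.

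Later work in the billboard model treats approximate types [1], approximate types with dishonest players [10], and asynchronous schedules [6]. The task of finding one good object among dishonest players is studied in [7]. These papers measure probes or single-probe steps, rather than batches.

The closest results on rounds concern the Download problem of Augustine et al. [2], in which peers, some of them Byzantine, must all learn an array by querying it. For an adaptive adversary and private coins, [3] shows that one round requires essentially $m$ queries when about half the peers are faulty. For fixed $\alpha$, it gives a two-round protocol with $\tilde O(m/n+\sqrt m)$ queries, and a protocol with logarithmically many rounds and $\tilde O(m/n)$ expected queries. With full asynchrony and a Byzantine majority, $\Omega(m)$ queries are necessary [4].

Those protocols use point-to-point messages, so our algorithms, which use a billboard, do not replace them. Our lower bounds do carry over, since a billboard can simulate messages. Theorem 4.3 applies to the static model of [2]. Lemma 5.5 shows that the $\sqrt m$ term in the two-round protocol of [3] is necessary. It also shows that, for $m=\tilde O(n)$, logarithmically many rounds are within a factor $O(\log\log n)$ of what polylogarithmic worst-case cost requires in their model.

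Several ideas have relatives elsewhere. Lemma 5.1 compares all small subsets of a group and lets the groups grow as candidates become scarce, following Valiant's parallel algorithm for the maximum [14]. The decoys of Lemma 5.2 play the role of the independent sets in his lower bound. Propagating a choice through overlapping short lists appears in the list-recovery algorithms of Guruswami and Indyk [12]. A lower bound of $\Omega(1/\alpha)$ rounds is known for a different task, authenticated broadcast with a dishonest majority [9].

## 8 Conclusion and Open Problems

When the liars are chosen in advance, the number of times that players must hear from each other can be bounded in terms of their type's popularity alone. For $m=n$, fixed $\alpha$ and polylogarithmic cost, it is exactly $\lfloor1/\alpha\rfloor$. Several questions remain.

- For $m=n$, a static adversary and $r<L$, the optimal cost lies between $\Omega(n^{1/r-1/L})$ and $\tilde O(n^{1/e_r})$. What is the exponent?
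- Theorem 5.3 does not cover $\alpha=1/2$. For $\alpha>1/2$ one round suffices even with bribery, by Theorem 3.6. What happens at the boundary?
- We have no lower bound matching Theorem 6.1. Must the number of rounds grow with $1/\alpha$ when all players are truthful?
- The relay needs all players to see the same queue. Do constantly many rounds suffice against a static adversary when liars can send different reports to different players?
- All our algorithms require identical grades within a type. Can approximate types be handled in a number of rounds independent of $n$?
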